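# Width-Free Generalisation Bounds for Stable RNNs and the Price of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, for recurrent neural networks (RNNs) with smooth activations, the stability condition $\|A\|_2\le\tau<1$ and spectral-norm bounds on the input and output weights suffice for generalisation from one dependent trajectory. The bound is uniform over networks of all sizes. It contains no prior or KL term, and it does not depend on the width, the input dimension or the prediction horizon.

We also find the optimal exponent, up to an absolute constant. Let $T=1/(1-\tau)$ be the memory of the network and let $\beta$ bound its input weights. For tanh networks, accuracy $\varepsilon$ requires $(1/\varepsilon)^{\Theta(\sqrt T\ln(\beta T))}$ samples. The square root is due to monotonicity: for the sine activation the exponent is $\Theta(T\ln(\beta T))$. The same exponents give the number of neurons to which every stable network can be reduced.

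For fixed $\tau$ and $\beta$, we show that the whole tanh class is agnostically learnable in polynomial time. Finally, we deduce that tanh networks of depth $D$, unit spectral norms and unlimited width have capacity $\exp(\tilde\Theta(\sqrt D))$.

## 1 Introduction

Eringis et al. (2024) showed that stability removes the number of time steps from generalisation bounds for RNNs trained on one trajectory. Their PAC-Bayesian bound still pays for the size of the network through a KL divergence. We ask whether stability can remove that cost too.

**Contribution.** For smooth activations it can. We prove four results.

1. The empirical loss converges to the infinite-horizon loss uniformly over stable RNNs of every width, with polynomial sample complexity (Theorem 5.1).
2. Every stable RNN can be replaced, to accuracy $\varepsilon$ on all input sequences, by one with $\mathrm{poly}(1/\varepsilon)$ neurons and the same norm bounds (Theorem 5.2).
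3. The degrees of both polynomials are optimal up to an absolute constant. The statistical lower bound applies to every learning algorithm (Theorem 5.3).
4. A polynomial-time algorithm predicts as well as the best stable tanh RNN of any width. The data need not come from an RNN (Theorem 5.4).

**Motivation.** Spectral norms determine the stability and gain of a network, and they can stay bounded as it widens. Parameter counts and Frobenius norms do not: a multiple of an orthogonal $n\times n$ matrix has Frobenius norm of order $\sqrt n$. It is therefore natural to ask what the spectral norms guarantee by themselves.

**Generalisation bounds for RNNs.** The bounds of Koiran and Sontag (1998) and Chen, Li and Zhao (2020) grow with the size of the network or with norms stronger than the spectral norm. Gonon, Grigoryeva and Ortega (2020) treat dependent data, and for echo state networks they constrain sums of row norms. Petreczky et al. (2026) obtain uniform bounds and oracle inequalities for stable systems with a finite-dimensional parameter set. Miller and Hardt (2019) approximate stable RNNs by truncating their history, which leaves the width unchanged. We know of no earlier width-free bound for nonlinear RNNs under spectral-norm constraints alone.

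**Norm-based bounds for feed-forward networks.** Bartlett, Foster and Telgarsky (2017) and Golowich, Rakhlin and Shamir (2018) also use stronger norms. The closest work is Vardi, Shamir and Srebro (2022). They show that spectral norms do not control ReLU networks. They also show that spectral norms do control one hidden layer when the activation has a convergent power series on the relevant range, and deeper networks with power activations. Our upper bounds need only a Lipschitz derivative and cover the unbounded depth of an unrolled RNN.

**Efficient learning and model reduction.** Sedghi and Anandkumar (2016) identify RNNs with polynomial activations from realisable data with a known input law. Kernel relaxations for feed-forward networks were developed by Shalev-Shwartz, Shamir and Sridharan (2011), Zhang, Lee and Jordan (2016) and Goel et al. (2017). Hermans and Schrauwen (2012) introduced recursively computed kernels, and Fermanian et al. (2021) embed continuous-time RNNs with small weights in a kernel space. Our reduction is in the spirit of incremental balanced truncation (Besselink et al. 2014). Its new feature is an a priori bound on the reduced order.

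**Origins of the tools.** The change of variables in Lemma A.2 is the loop transformation of Zames (1966), or equivalently Peaceman–Rachford splitting (Lions and Mercier 1979). Winston and Kolter (2020) use this splitting to evaluate equilibrium networks. The switch in Section 6 is adapted from interaction-free measurement (Kwiat et al. 1995), and Lin and Lin (2016) found a related square-root law in quantum query complexity. The Hadamard step follows Bernstein and Vazirani (1997). The analytic continuation in Lemma A.6 is classical; see Barvinok (2016) for its algorithmic use.

**Outline.** Section 2 states the problem and an informal theorem. Sections 3 and 4 define the networks and the data. Section 5 contains the results, and Section 6 illustrates the source of the square root. The remaining proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf e_i$ for a coordinate vector and $\Pi_V$ for the orthogonal projection onto $V$. The letter $K$ denotes a sufficiently large absolute constant, which may change between occurrences.

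## 2 Problem Formulation and Learning Setting

We observe a stationary process $(x(t),y(t))\in\mathbb R^m\times\mathbb R$ at times $0,\dots,N-1$. Throughout, $\|x(t)\|\le1$ and $|y(t)|\le1$. A predictor $h$ maps $x(0),\dots,x(t)$ to an estimate $\hat y_h(t)$. Forecasting is included by placing $y(t-1)$ in $x(t)$. The empirical and generalisation losses are

$$
\hat{\mathcal L}_N(h)=\frac1N\sum_{t=0}^{N-1}\ell(y(t),\hat y_h(t)),\qquad
\mathcal L(h)=\limsup_{t\to\infty}\mathbb E\,\ell(y(t),\hat y_h(t)).
$$

For stable networks the limit exists. A learned predictor is evaluated on an independent copy of the process.

**Theorem 2.1 (Informal theorem).** *Consider all tanh RNNs with $\|A\|\le1-1/T$, $\|B\|\le\beta$ and bounded readout. In the worst case over widths and input dimensions,*

$$
(1/\varepsilon)^{\Theta(\sqrt T\ln(\beta T))}
$$

*samples are necessary and sufficient to learn this class to accuracy $\varepsilon$ from one weakly dependent trajectory.*

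**Remark 2.1 (Intuition behind the exponent).** A signal survives for about $T\ln(1/\varepsilon)$ steps. A monotone network needs about $\sqrt T$ steps for each routing decision, if it is not to lose the signal faster than that. Each decision selects one of $\mathrm{poly}(\beta T)$ routes. The capacity is the number of complete routes.

**Proof strategy.** The sensitivity of the output to an earlier state is a product of copies of $A^\top$ and diagonal matrices of activation slopes. Smoothness keeps these diagonal matrices in a Frobenius ball whose radius is independent of the width. Consequently all sensitivities lie near one low-dimensional subspace. For monotone activations, a loop transformation reduces the number of factors that matter from order $T$ to order $\sqrt T$.

We linearise the neurons nearly orthogonal to that subspace and project the state. Counting the resulting small networks gives the generalisation bound. For the converse, we build a routing tree from nearly lossless switches.

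## 3 Class of Dynamical Systems

An RNN with $n$ neurons is a system

$$
s(t+1)=\sigma(As(t)+Bx(t)+b),\qquad \hat y(t)=c^\top s(t)+d^\top x(t)+b_0,\tag{1}
$$

where $\sigma$ applies a function $\sigma_i$ to coordinate $i$.

**Definition 3.1.** Fix $\tau\in[1/2,1)$, $\beta\ge1$ and $\kappa\ge1$. Put

$$
T=\frac1{1-\tau},\qquad G=\kappa\beta T.
$$

The class $\mathcal H_{\rm all}$ consists of all systems (1), of any width, with these properties.

- **(Norms)** $\|A\|\le\tau$, $\|B\|\le\beta$, $\|c\|\le1$ and $\|d\|\le1$.
- **(Smoothness)** Each $\sigma_i$ is differentiable, $|\sigma_i'|\le1$, and $\sigma_i'$ is $\kappa$-Lipschitz.
- **(Rest state)** The initial state is the unique solution of $s_*=\sigma(As_*+b)$, and $y_*=c^\top s_*+b_0$ lies in $[-1,1]$.

The subclass $\mathcal H_{\rm mon}$ also requires $\sigma_i'\ge0$. In $\mathcal H_{\tanh}$ and $\mathcal H_{\sin}$ every activation is tanh or sine, respectively, and we take $\kappa=1$.

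The bias $b$ is unrestricted. Table 1 assigns an exponent $p$ to each class.

| Class | Exponent $p$ |
|---|---|
| $\mathcal H_{\rm mon}$, $\mathcal H_{\tanh}$ | $\sqrt T\ln G$ |
| $\mathcal H_{\rm all}$, $\mathcal H_{\sin}$ | $T\ln G$ |

*Table 1: The four classes and their exponents.*

**Centred form.** Let $v_*=As_*+b$, $r=s-s_*$ and $\varphi(v)=\sigma(v_*+v)-\sigma(v_*)$. Then $r(0)=0$ and

$$
v(t)=Ar(t)+Bx(t),\qquad r(t+1)=\varphi(v(t)),\qquad \hat y(t)=y_*+c^\top r(t)+d^\top x(t).\tag{2}
$$

Conversely, any choice of $v_*$ in (2) arises from (1) with $b=v_*-A\sigma(v_*)$. Induction gives

$$
\|r(t)\|,\ \|v(t)\|\le\beta T,\qquad |\hat y(t)|\le2G.\tag{3}
$$

For two input sequences, extended by zero to negative times, it also gives

$$
|\hat y(t)-\hat y'(t)|\le\|x(t)-x'(t)\|+\sum_{j\ge1}\tau^{j-1}\|B(x(t-j)-x'(t-j))\|.\tag{4}
$$

Starting from another state $s(0)$ would change the average prediction error by at most $T\|s(0)-s_*\|/N$.

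**Smoothness cannot be dropped.** This was shown by Vardi, Shamir and Srebro (2022), and here is a short example. Let $H$ be the orthogonal Sylvester–Hadamard matrix of order $n$. Take ReLU activations, $A=0$, $B=H\operatorname{diag}(\theta)$ with $\theta\in\{0,1\}^n$, $c=n^{-1/2}\mathbf 1$, and all other weights zero. For $j\ge2$, input $\mathbf e_j$ produces next output $\theta_j/2$. No sample size suffices for all $n$.

## 4 Assumptions on Data and Loss

**Assumption 4.1 (Data generator).** There are an i.i.d. process $e$ and a measurable map $F$ with $(x(t),y(t))=F(e(t),e(t-1),\dots)$. Moreover, for some $T_g\ge1$ and every $M\ge1$, there is a process

$$
(x_M(t),y_M(t))=F_M(e(t),\dots,e(t-M+1))
$$

with $\|x_M(t)\|\le1$, $|y_M(t)|\le1$ and

$$
\mathbb E\big[\|x(t)-x_M(t)\|+|y(t)-y_M(t)|\big]\le8e^{-M/T_g}.
$$

After rescaling, this includes the class $\mathcal S$ generators of Eringis et al. (2024). Freezing their remote noise changes the output by an exponentially small amount, and any prefactor can be absorbed by increasing $T_g$. Here $F$ may be discontinuous, so hard class labels are allowed.

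**Assumption 4.2 (Loss).** $|\ell(y,a)-\ell(y',a')|\le|y-y'|+|a-a'|$.

A Lipschitz output activation can be absorbed into $\ell$. By (3), the square loss is also covered after rescaling.

## 5 Results

In the first two theorems, $\mathcal H$ is any class in Table 1 and $p$ is its exponent. Throughout, $\varepsilon,\delta\in(0,1/2]$.

**Theorem 5.1 (Generalisation).** *Under Assumptions 4.1 and 4.2, suppose that*

$$
N\ge T_g\,(G/\varepsilon)^{Kp}\ln^2(N/\delta).
$$

*Then, with probability at least $1-\delta$,*

$$
\sup_{h\in\mathcal H}|\mathcal L(h)-\hat{\mathcal L}_N(h)|\le\varepsilon.
$$

**Theorem 5.2 (Model reduction).** *For every $h\in\mathcal H$ there is $h'\in\mathcal H$ with at most $(G/\varepsilon)^{Kp}$ neurons such that $|\hat y_h(t)-\hat y_{h'}(t)|\le\varepsilon$ for every input sequence and every $t$.*

**Theorem 5.3 (Lower bounds).** *Let $\mathcal H$ be $\mathcal H_{\tanh}$ or $\mathcal H_{\sin}$. Suppose that $\beta^2T\ge6400$ and $\varepsilon\le1/(KT^4)$. There is an input dimension $m$ for which the following hold.*

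*(a) Let $\ell(y,a)=|y-a|$ and $N\le\varepsilon^{-p/K}$. For every learning algorithm, with arbitrary output predictor $\hat h$, some process satisfies Assumption 4.1 with $T_g=T$ and*

$$
\inf_{h\in\mathcal H}\mathcal L(h)=0,\qquad \mathbb E\,\mathcal L(\hat h)\ge\varepsilon.
$$

*(b) Some $h\in\mathcal H$ has no uniform $\varepsilon$-approximation in $\mathcal H_{\rm all}$ with at most $\varepsilon^{-p/K}$ neurons.*

**Theorem 5.4 (Efficient learning).** *Let $\ell$ satisfy Assumption 4.2 and be convex in its second argument, with computable subgradients. Put $Q=\exp(K\beta T^{3/2})$. There are algorithms using $\mathrm{poly}(N,m)$ arithmetic operations with these guarantees.*

*(a) Under Assumption 4.1, if $N\ge T_g\,\varepsilon^{-Q}\ln^2(N/\delta)$, the output satisfies*

$$
\mathcal L(\hat h)\le\inf_{h\in\mathcal H_{\tanh}}\mathcal L(h)+\varepsilon
$$

*with probability at least $1-\delta$.*

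*(b) On every individual sequence of length $N\ge\varepsilon^{-Q}$, an online version has average loss at most $\inf_{h\in\mathcal H_{\tanh}}\hat{\mathcal L}_N(h)+\varepsilon$.*

For the last result, let $\mathcal F_D$ consist of the functions $f(x)=c^\top(h_D(x)-h_D(0))$ on $\|x\|\le\beta$, where

$$
h_0(x)=x,\qquad h_l=\tanh(W_lh_{l-1}+b_l),\qquad \|W_l\|\le1,\qquad\|c\|\le1.
$$

All dimensions are arbitrary. Let $\mathrm{fat}_\varepsilon(\mathcal F_D)$ be the largest number of points on which $\mathcal F_D$ realises every sign pattern with margin $\varepsilon$ about fixed thresholds.

**Corollary 5.1 (Depth).** *For $D\ge2$,*

$$
\mathrm{fat}_\varepsilon(\mathcal F_D)\le\exp\big(K\sqrt D\,\ln(\beta D)\ln(\beta D/\varepsilon)\big).
$$

*If $D\ge K$, $\beta\ge2\sqrt D$ and $\varepsilon\le1/(3D)$, then $\mathrm{fat}_\varepsilon(\mathcal F_D)\ge\exp(\sqrt D/K)$.*

**Discussion on the bounds.** For $\varepsilon\le1/G$ we have $(G/\varepsilon)^{Kp}\le\varepsilon^{-2Kp}$. Theorems 5.1–5.3 therefore identify both exponents as $\Theta(p)$. For a fixed small architecture, the $N^{-1/2}$ rate of Eringis et al. (2024) is faster. Theorem 5.3 shows that, when $p$ is large, no such rate can hold uniformly over architectures. Its construction uses an input dimension that grows as $\varepsilon$ decreases.

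The algorithmic exponent $Q$ is much larger than $p$, and we do not claim that it is optimal. Under a cryptographic assumption, superpolynomial dependence on the input gain is unavoidable even for one sigmoid unit (Shalev-Shwartz, Shamir and Sridharan 2011).

**The role of memory.** The memory $T_g$ of the data enters the sample size linearly, up to logarithms. The memory $T$ of the predictor enters the exponent. The number of steps for which the predictor is run does not enter.

**Role of depth.** Eringis et al. (2024) asked whether the growth of their bound with depth reflects real overfitting. Corollary 5.1 shows that growth is unavoidable for bounds based on layerwise spectral norms. Every function in $\mathcal F_D$ is 1-Lipschitz, yet the capacity at polynomial scales is $\exp(\tilde\Theta(\sqrt D))$.

## 6 Illustrative Example

A large control signal can change the slope that a neuron presents to a small signal. For sine, the slope can change from $1$ to $-1$, so a sign can be switched in one step without loss. For tanh, the control can only attenuate. Attenuation can nevertheless switch a sign with very little loss, provided that it acts slowly.

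**Lemma 6.1.** *Let $O$ be the planar rotation by $\pi/q$, and put*

$$
\mathrm{gain}(u)=\mathbf e_1^\top\big(\operatorname{diag}(1,u)\,O\big)^q\,\mathbf e_1.
$$

*Then $\mathrm{gain}(1)=-1$ and $1-15/q\le\mathrm{gain}(1/2)\le1$.*

*Proof.* For $u=1$ the product is a rotation by $\pi$. For $u=1/2$, put $\vartheta=\pi/q$ and let $(a_j,b_j)$ be the vector after $j$ steps. Its norm is at most one. Since $|b_{j+1}|\le(\vartheta+|b_j|)/2$, we have $|b_j|\le\vartheta$. Hence $|a_{j+1}-a_j|\le\vartheta^2/2+\vartheta^2$, and $a_q\ge1-3\pi^2/(2q)\ge1-15/q$. ∎

Inside a stable network, this switch loses a fraction of order $1/q$ to attenuation and of order $q/T$ to contraction. The best choice is $q\approx\sqrt T$. About $\sqrt T\ln(1/\varepsilon)$ switches can then be placed in series before the signal falls to $\varepsilon$. Lemma A.2 below shows that no monotone network can do essentially better.

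## 7 Conclusion

For smooth RNNs, stability bounds both statistical capacity and effective model order, independently of size. The exponent grows as the square root of the memory for monotone activations and linearly in general, up to the factor $\ln G$. Two questions remain open: the optimal exponent at a fixed input dimension, and the best exponent achievable in polynomial time.

## A Appendix

Lemmas A.1–A.3 prove Theorem 5.2. That theorem and Lemmas A.4–A.5 prove Theorem 5.1. Theorem 5.3 uses Lemmas 6.1 and A.3, and Theorem 5.4 uses Lemmas A.5–A.6. Since $p>0.9$ and $G/\varepsilon\ge4$, fixed polynomials in $G/\varepsilon$ can be absorbed into $(G/\varepsilon)^{Kp}$.

### A.1 Lemmas

For a bounded set $Z\subset\mathbb R^n$, define

$$
\operatorname{hs}(Z)=\min\big\{\|F\|_F:\ Z\subset\{Fu:\|u\|\le1\}\big\}.
$$

The matrix $F$ may have any number of columns. The minimum exists because $F$ can be replaced by $(FF^\top)^{1/2}$.

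**Lemma A.1.** *Let $Z,Z'\subset\mathbb R^n$ be bounded.*

*(a) $\operatorname{hs}(MZ)\le\|M\|\operatorname{hs}(Z)$ for every matrix $M$.*

*(b) Both $\operatorname{hs}(Z+Z')$ and $\operatorname{hs}(Z\cup Z')$ are at most $\operatorname{hs}(Z)+\operatorname{hs}(Z')$.*

*(c) If $J_*$ is diagonal and $\|J_*\|\le1$, then*

$$
\operatorname{hs}\{Jz:\ z\in Z,\ J\text{ diagonal},\ \|J-J_*\|_F\le g\}\le(1+g)\operatorname{hs}(Z).
$$

*(d) The set $Z$ lies within distance $\eta$ of a subspace of dimension at most $\operatorname{hs}(Z)^2/\eta^2$.*

*Proof.* Let $F,F'$ attain the minima. For (a), use $MF$.

For (b), we may assume that $F,F'\ne0$. Use the block matrix $[F/\sqrt a,\ F'/\sqrt{1-a}]$ with $a=\|F\|_F/(\|F\|_F+\|F'\|_F)$. Its Frobenius norm is $\|F\|_F+\|F'\|_F$. Its ellipsoid contains the sum of the two ellipsoids, and hence their union.

For (c), let $\omega_i$ be the norm of row $i$ of $F$, so that $|z_i|\le\omega_i$ on $Z$. Write $J-J_*=\operatorname{diag}(\Delta_i)$. Then

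$$
(J-J_*)z=\operatorname{diag}(\omega)\,u,\qquad u_i=\Delta_iz_i/\omega_i,\qquad\|u\|\le g,
$$

with $0/0=0$. Since $\|\operatorname{diag}(\omega)\|_F=\|F\|_F$, these vectors form a set with $\operatorname{hs}\le g\operatorname{hs}(Z)$. Now add $J_*Z$ and use (a) and (b).

For (d), take the span of the left singular vectors of $F$ whose singular values exceed $\eta$. ∎

Fix a network in centred form, and put $J_*=\operatorname{diag}(\varphi_i'(0))$. Call a diagonal matrix $J$ *admissible* if $\|J-J_*\|_F\le G$ and its diagonal entries lie in $[-1,1]$. For the monotone classes, require them to lie in $[0,1]$. An *adjoint vector* is a term of any sequence

$$
\lambda_0=c,\qquad\lambda_{j+1}=A^\top J_j\lambda_j,\qquad J_j\text{ admissible}.\tag{5}
$$

Note that $\|\lambda_j\|\le\tau^j$.

**Lemma A.2.** *For $0<\eta\le1/2$, there is a subspace $V$ with $\dim V\le(G/\eta)^{Kp}$ such that every adjoint vector lies within distance $\eta$ of $V$.*

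*Proof.* Put $j_0=\lceil T\ln(1/\eta)\rceil$. Terms with $j\ge j_0$ have norm at most $\eta$, so only $j<j_0$ matters.

*General activations.* By Lemma A.1(a,c), the set of possible $\lambda_j$ has $\operatorname{hs}\le(1+G)^j$. The union over $j<j_0$ has $\operatorname{hs}\le(1+G)^{j_0}$. Part (d) gives the claim with $p=T\ln G$.

*Monotone activations.* Work in the space of square-summable sequences $(z_j)_{j\ge0}$ in $\mathbb R^n$. Define

$$
(\mathcal Az)_0=0,\qquad(\mathcal Az)_{j+1}=A^\top z_j,\qquad\mathbf c=(c,0,0,\dots).
$$

Then $\|\mathcal A\|\le\tau$, and (5) reads $\lambda=\mathcal A\mu+\mathbf c$ with $\mu_j=J_j\lambda_j$. Set $\gamma=\sqrt{1-\tau^2}\ge T^{-1/2}$, and change variables to

$$
\xi=\lambda-(1-\gamma)\mu,\qquad\zeta=(1+\gamma)\mu-\lambda.
$$

The relation $\mu_j=J_j\lambda_j$ becomes $\zeta=\mathcal R\xi$, where $\mathcal R$ acts on term $j$ by $f(J_j)$ and

$$
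f(u)=\frac{(1+\gamma)u-1}{1-(1-\gamma)u}.
$$

On $[0,1]$ we have $|f|\le1$ and $0\le f'\le2/\gamma$. Thus

$$
\|\mathcal R\|\le1,\qquad\|f(J_j)-f(J_*)\|_F\le2G/\gamma.\tag{6}
$$

The relation $\lambda=\mathcal A\mu+\mathbf c$ becomes $\xi-\mathbf c=\mathcal M(\zeta+\mathbf c)$, where

$$
\mathcal M=(\mathcal A-(1-\gamma)I)\big((1+\gamma)I-\mathcal A\big)^{-1}
=-I+2\gamma\sum_{i\ge0}\frac{\mathcal A^i}{(1+\gamma)^{i+1}}.\tag{7}
$$

Expanding the squares shows that, for every $z$,

$$
(1+\gamma)\|\mathcal Az-(1-\gamma)z\|^2-(1-\gamma)\|(1+\gamma)z-\mathcal Az\|^2
=2\gamma\big(\|\mathcal Az\|^2-\tau^2\|z\|^2\big)\le0.
$$

Therefore $\|\mathcal M\|\le\sqrt{(1-\gamma)/(1+\gamma)}\le e^{-\gamma}$. Solving for $\xi$, and using $2\gamma\lambda=(1+\gamma)\xi+(1-\gamma)\zeta$, gives

$$
\lambda=\frac{(1+\gamma)I+(1-\gamma)\mathcal R}{2\gamma}\sum_{i\ge0}(\mathcal M\mathcal R)^i(I+\mathcal M)\mathbf c.
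$$

Let $\lambda'$ retain the terms with $i<k$, where $k=\lceil\sqrt T\ln(8T/\eta)\rceil$. Since $1-e^{-\gamma}\ge\gamma/2$,

$$
\|\lambda-\lambda'\|\le4\gamma^{-2}e^{-\gamma k}\le\eta/2.
$$

For a family $\mathcal Z$ of sequences, put $\operatorname{HS}(\mathcal Z)=\sum_j\operatorname{hs}\{z_j:z\in\mathcal Z\}$. Applying $\mathcal A$ does not increase this quantity. The absolute values of the coefficients displayed in (7) sum to $3$, so applying $\mathcal M$ multiplies it by at most $3$. By (6) and Lemma A.1(c), applying all possible $\mathcal R$ multiplies it by at most $1+2G/\gamma\le3G/\gamma$.

Put $\Gamma=9G/\gamma\le G^5$. The family of all $\lambda'$ then satisfies

$$
\operatorname{HS}\le\frac{3G}{\gamma^2}\cdot4\sum_{i<k}\Gamma^i\le\Gamma^{k+2}.
$$

By Lemma A.1(b,d), all $\lambda'_j$ with $j<j_0$ lie within $\eta/2$ of a subspace of dimension at most $4\Gamma^{2k+4}/\eta^2$. This is at most $(G/\eta)^{K\sqrt T\ln G}$. ∎

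### A.2 Class Properties

**Lemma A.3.** *Let $\sigma$ be tanh or sine. Suppose that a network in $\mathcal H_{\rm all}$ uses only $\sigma$ and the identity as activations. Each identity neuron can be replaced by $n_0$ neurons with activation $\sigma$, preserving the norm bounds and changing the output by at most $G^4/n_0$.*

*Proof.* Work in centred form. Let $E$ be the isometry that replaces each identity coordinate $z$ by $n_0$ copies of $z/\sqrt{n_0}$ and keeps the other coordinates. Use the weights $EAE^\top$, $EB$ and $Ec$, with $v_*=0$ on the new neurons.

The image of the new state under $E^\top$ follows the original recursion, with each identity replaced by $\sqrt{n_0}\,\sigma(v/\sqrt{n_0})$. This differs from $v$ by at most $|v|^3/(3n_0)$. By (3), the error in one step is at most $G^3/(3n_0)$. Contraction bounds the accumulated error by $T$ times that amount. ∎

**Proof of Theorem 5.2.** Take $V$ from Lemma A.2 with $\eta=\varepsilon^2/(16G^5)$. Define

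$$
\mathcal I=\{i:\|\Pi_V\mathbf e_i\|>\eta\},\qquad U=V+\operatorname{span}\{\mathbf e_i:i\in\mathcal I\}.
$$

Since $\sum_i\|\Pi_V\mathbf e_i\|^2=\dim V$, we have $|\mathcal I|\le\dim V/\eta^2$. Hence $\dim U\le(G/\varepsilon)^{Kp}$. Every adjoint vector $\lambda$ satisfies

$$
\|(I-\Pi_U)\lambda\|\le\eta,\qquad|\mathbf e_i^\top\lambda|\le2\eta\quad(i\notin\mathcal I).\tag{8}
$$

Let $\tilde\varphi_i=\varphi_i$ for $i\in\mathcal I$, and $\tilde\varphi_i(v)=\varphi_i'(0)v$ otherwise. Consider

$$
\tilde v(t)=A\tilde r(t)+Bx(t),\qquad\tilde r(t+1)=\Pi_U\tilde\varphi(\tilde v(t)),\qquad\tilde r(0)=0,
$$

with the original readout. As in (3), $\|\tilde v(t)\|\le\beta T$.

*Approximation error.* Write $\tilde r(t+1)=\varphi(\tilde v(t))+\omega(t)$. Then $\|\omega(t)\|\le2G$ and

$$
\omega=(\Pi_U-I)\tilde\varphi(\tilde v)+(\tilde\varphi-\varphi)(\tilde v).
$$

The second term vanishes on $\mathcal I$, and its other coordinates have size at most $\kappa\tilde v_i^2/2$. By (8), every adjoint vector satisfies

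$$
|\lambda^\top\omega(t)|\le\eta\beta T+\eta\kappa(\beta T)^2\le2\eta G^2.
$$

The difference $\Delta=\tilde r-r$ obeys $\Delta(t+1)=J(t)A\Delta(t)+\omega(t)$. Here $J(t)$ is the average of the Jacobian of $\varphi$ along the segment from $v(t)$ to $\tilde v(t)$. That segment lies in the ball of radius $\beta T$, so $\|J(t)-J_*\|_F\le\kappa\beta T=G$. Thus $J(t)$ is admissible.

Unrolling gives $c^\top\Delta(t)=\sum_{j<t}\lambda_j^\top\omega(t-1-j)$ for a sequence of the form (5). Bounding a minimum by a geometric mean, we obtain

$$
|c^\top\Delta(t)|\le\sum_{j\ge0}\min(2\eta G^2,\,2G\tau^j)
\le2G^{3/2}\sqrt\eta\sum_{j\ge0}\tau^{j/2}\le4G^{5/2}\sqrt\eta=\varepsilon.
$$

*Realisation as an RNN.* Choose an orthonormal basis $E=[E_1,E_2]$ of $U$, where $E_1$ consists of the vectors $\mathbf e_i$ with $i\in\mathcal I$. The columns of $E_2$ vanish on $\mathcal I$. Let $W$ have row blocks $E_1^\top$ and $E_2^\top J_*$. These blocks act on disjoint coordinates, so $\|W\|\le1$.

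The state $E^\top\tilde r$ follows (2) with weights $WAE$, $WB$ and $E^\top c$. Its activations are the $\varphi_i$ with $i\in\mathcal I$, together with identities. This proves the theorem for $\mathcal H_{\rm all}$ and $\mathcal H_{\rm mon}$. For the other two classes, run the argument with $\varepsilon/2$ and apply Lemma A.3 with $n_0=\lceil2G^4/\varepsilon\rceil$. ∎

### A.3 Supporting Lemmas

**Lemma A.4.** *Fix finitely many input sequences of total length $N$. The corresponding output vectors of $\mathcal H$ have an $\varepsilon$-cover in the maximum norm, with centres in $[-2G,2G]^N$, whose logarithmic size is at most $(G/\varepsilon)^{Kp}\ln(2N+1)$.*

*Proof.* By Theorem 5.2, it suffices to cover, to accuracy $\varepsilon/2$, centred networks with a fixed number $n\le(G/\varepsilon)^{Kp}$ of neurons. Put $\eta=\varepsilon/(12nG^2)$.

We describe a vector $w$ with $\|w\|\le\beta$ by a perceptron argument, as in Zhang (2002). Start with $\hat w=0$ and inspect the $N$ inputs in order. While $|(w-\hat w)^\top x|>\eta$ for the current input $x$, add $\pm\eta x$ to $\hat w$, with the sign of that inner product. Each update decreases $\|w-\hat w\|^2$ by at least $\eta^2$. There are therefore at most $(2N+1)^{\beta^2/\eta^2}$ lists of update positions and signs. The list determines each $w^\top x$ to within $\eta$.

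Describe a network by:

- these lists for $d$ and for each row of $B$;
- the entries of $A$, $c$ and $y_*$, rounded to multiples of $\eta$;
- the values $\varphi_i(j\eta)$ for $|j\eta|\le G$, rounded likewise.

The logarithm of the number of descriptions is at most $(nG/\varepsilon)^K\ln(2N+1)$.

For two networks with the same description, $\|A-A'\|\le n\eta$, and $\|(B-B')x\|\le2\sqrt n\eta$ on the given inputs. Their activations differ by at most $3\eta$ on $[-G,G]$. Their states therefore differ by at most $T(nG\eta+5\sqrt n\eta)\le4nG^2\eta$. Their outputs differ by at most $6nG^2\eta=\varepsilon/2$. Choose one network for each description. ∎

We use two standard facts (Shalev-Shwartz and Ben-David 2014, Chapter 26).

- A set of $S$ vectors in $[-\Lambda,\Lambda]^k$ has Rademacher average at most $\Lambda\sqrt{2\ln S/k}$.
- Suppose that a class is bounded by $\Lambda\ge1$ and has Rademacher average at most $\mathfrak R$ on every sample of size $k$. Under Assumption 4.2, on $k$ i.i.d. examples, its empirical and expected losses differ uniformly by at most $2\mathfrak R+K\Lambda\sqrt{\ln(2/\delta)/k}$, with probability at least $1-\delta$.

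**Lemma A.5.** *Let Assumptions 4.1 and 4.2 hold. Let $\mathcal F$ consist of functions of the last $M$ inputs, padded with zeros before time $0$. Let $\Lambda\ge\max(M,1/\varepsilon)$, and suppose that:*

- *each $f\in\mathcal F$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in each input vector;*
- *on any $k\le N$ windows, $\mathcal F$ has Rademacher average at most $\varepsilon+\Lambda\sqrt{\ln(2N)/k}$.*

*If $N\ge T_g\Lambda^K\ln^2(N/\delta)$, then $\sup_{f\in\mathcal F}|\mathcal L(f)-\hat{\mathcal L}_N(f)|\le5\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Replacing the padding by the stationary past changes the empirical losses by at most $2\Lambda M/N\le\varepsilon$.

Next replace the data by their approximation with memory $M_g=\lceil T_g\ln(32\Lambda^3/\delta)\rceil$. At each time, the supremum over $f$ of the change in loss has expectation at most $8\Lambda Me^{-M_g/T_g}\le\varepsilon\delta/4$. So the expected losses change by at most $\varepsilon/4$. By Markov's inequality, the empirical losses change by at most $\varepsilon/2$, except with probability $\delta/2$.

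Put $M'=M+M_g\le N$. The new examples in each residue class modulo $M'$ are i.i.d. By a union bound, with probability at least $1-\delta/2$, every residue class has uniform deviation at most $2\varepsilon+K\Lambda\sqrt{\ln(N/\delta)/k}$, where $k$ is its size. Averaging with weights $k/N$ and using Cauchy–Schwarz gives

$$
2\varepsilon+K\Lambda\sqrt{M'\ln(N/\delta)/N}\le3\varepsilon.
$$

Adding the errors proves the lemma. ∎

For a network $h$, let $h_M$ be the predictor that runs $h$ from rest on the last $M$ inputs. By (4),

$$
|\hat y_h(t)-\hat y_{h_M}(t)|\le\varepsilon\qquad\text{for }M=1+\lceil T\ln(G/\varepsilon)\rceil.\tag{9}
$$

We now define a kernel on windows $x=(x(0),\dots,x(M-1))$. Put $g_t=x(t)^\top x'(t)$ and $\Phi(v)=v/(1-2v)$, and run the scalar recursion

$$
u(0)=0,\qquad u(t+1)=\Phi(\tau u(t)+\beta\zeta g_t).\tag{10}
$$

With $\zeta=\varrho:=1/(16\beta T^2)$, set $\mathsf k(x,x')=1+g_{M-1}+u(M-1)$.

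**Lemma A.6.** *The kernel $\mathsf k$ is positive semidefinite, $\mathsf k(x,x)\le3$, and its feature map is $\sqrt7$-Lipschitz in each input vector. For every $h\in\mathcal H_{\tanh}$, some function with reproducing-kernel norm at most $\varepsilon^{-Q}$ is uniformly within $\varepsilon$ of $h_M$. Here $Q=\exp(K\beta T^{3/2})$.*

*Proof. Step 1: the kernel.* Expand $u(t)=\sum_{k\ge1}\zeta^ku_{t,k}$. Each $u_{t,k}$ is a homogeneous polynomial of degree $k$ in $g_0,g_1,\dots$ with nonnegative coefficients. It is therefore a kernel, whose features are weighted tensor products of $k$ inputs. Write $|u_{t,k}|_1$ for the sum of its coefficients.

Take every $g_t=1$ and $\zeta=2\varrho$. The argument of $\Phi$ stays at most $1/(4T)$, because

$$
\tau\,\Phi\Big(\frac1{4T}\Big)+\frac1{8T^2}\le\frac1{4T}\Big(1-\frac1{2T}\Big)+\frac1{8T^2}=\frac1{4T}.
$$

Thus $u(t)\le1$ and $|u_{t,k}|_1\le(2\varrho)^{-k}$. This gives $\mathsf k(x,x)\le3$. The squared Lipschitz constant of the feature map is at most $1+\sum_kk^22^{-k}=7$.

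*Step 2: Taylor coefficients of the network.* Run $h$ on the scaled window $\zeta x$, and expand its state near $\zeta=0$ as $r(t)=\sum_{k\ge1}\zeta^kr_{t,k}(x)$.

Say that a polynomial kernel $u$ as above *dominates* a vector-valued function $f$ if $f=F\psi$, where $\psi$ is a feature map of $u$ and $F$ is linear with $\|F\|^2\le|u|_1$. The kernel $\beta g_t$ dominates $Bx(t)$. If $u,u'$ dominate $f,f'$, then:

- $au$ dominates $Wf$ whenever $\|W\|\le a$;
- $u+u'$ dominates $f+f'$, by taking a direct sum of feature maps;
- $uu'$ dominates the coordinatewise product of $f$ and $f'$.

For the last rule, apply $F\otimes F'$ to $\psi\otimes\psi'$ and extract the diagonal. Extracting the diagonal has operator norm one in every dimension.

Since $|\tanh|\le1$ on $|\operatorname{Im}v|\le\pi/4$, Cauchy's estimate bounds the $l$th Taylor coefficient of $\varphi_i$ by $(4/\pi)^l\le2^{l-1}$ for $l\ge2$. The first coefficient is at most $1$. These bounds are the coefficients of $\Phi$. Comparing (2) with (10), induction on $t$ shows that $u_{t,k}$ dominates $r_{t,k}$.

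Put $F_k=c^\top r_{M-1,k}$. For any weights $\omega_k\in[0,1]$, it follows that

$$
\Big\|y_*+d^\top x(M-1)+\sum_{k\le k_0}\omega_kF_k\Big\|_{\mathsf k}^2
\le2+\sum_{k\le k_0}\varrho^{-k}(2\varrho)^{-k}\le3\varrho^{-2k_0}.\tag{11}
$$

*Step 3: continuation to $\zeta=1$.* On $|\operatorname{Im}v|\le1/(2\sqrt T)$ we have $|\tanh'(v)|\le L_0:=(1-1/(4T))^{-1}$, and $\tau L_0\le1-3/(4T)$. In this strip,

$$
|\operatorname{Im}\varphi_i(v)|\le L_0|\operatorname{Im}v|,\qquad|\varphi_i(v)|\le L_0|v|.
$$

Let $|\operatorname{Im}\zeta|<\delta_0:=1/(3\beta T^{3/2})$. Induction gives $\|\operatorname{Im}v(t)\|\le1/(2\sqrt T)$ and $\|v(t)\|\le\frac43\beta T|\zeta|$. Hence $f_x(\zeta)=c^\top r(M-1)$ is holomorphic for $|\operatorname{Im}\zeta|<\delta_0$, with $|f_x(\zeta)|\le2G|\zeta|$.

The function

$$
\chi(w)=\frac{2\delta_0}{\pi}\ln\frac{1+w}{1-w}
$$

maps the unit disc onto that strip. Its Taylor coefficients are nonnegative, $\chi(0)=0$, and $\chi(w_0)=1$ for $w_0=\tanh(\pi/(4\delta_0))$.

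Truncate the Taylor series of $f_x\circ\chi$ at degree $k_0$ and evaluate it at $w_0$. Cauchy's estimate on the circle of radius $w_1=\sqrt{w_0}$ bounds the error by $2G\chi(w_1)w_1^{k_0}/(1-w_1)$. This is at most $\varepsilon$ for some $k_0\le e^{K/\delta_0}\ln(1/\varepsilon)$.

The truncated value equals $\sum_{k\le k_0}\omega_kF_k(x)$, where $\omega_k$ is the degree-$k_0$ truncation of $\chi^k$ evaluated at $w_0$. Nonnegativity gives $0\le\omega_k\le\chi(w_0)^k=1$. Now (11) proves the lemma. ∎

### A.4 Proofs of Main Results

**Proof of Theorem 5.1.** Take $M$ as in (9) and $\mathcal F=\{h_M:h\in\mathcal H\}$. By (3), (4), Lemma A.4 and the bound for finite sets, the hypotheses of Lemma A.5 hold with $\Lambda=(G/\varepsilon)^{Kp}$. Together with (9), that lemma bounds the uniform gap for $\mathcal H$ by $7\varepsilon$. Replace $\varepsilon$ by $\varepsilon/7$. ∎

**Proof of Theorem 5.3.** We build networks without biases from $\sigma$-neurons and identity neurons. By Lemma A.3, they are uniform limits of members of $\mathcal H$. We use the following parameters.

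| $\sigma$ | $R$ | $q$ | $\mu$ | $u_0$ |
|---|---|---|---|---|
| tanh | $\sqrt T$ | $30\lceil\sqrt T\rceil$ | $1-1/(2\sqrt T)$ | $\sqrt2\operatorname{arcosh}\sqrt2$ |
| sine | $T$ | $1$ | $1$ | $\sqrt2\,\pi$ |

In both cases $p=R\ln(\beta T)$, $q\le60T/R$, $\mu\ge e^{-1/R}$ and $u_0\le5$. Let $\nu$ be the largest power of two not exceeding $\beta^2T/1600$. Then $\nu\ge4$ and $\nu^7\ge\beta^2T$. Put

$$
k=\lfloor R\ln(1/\varepsilon)/544\rfloor,\qquad\mathcal W=\{1,\dots,\nu\}^k.
$$

The hypothesis on $\varepsilon$ makes $k$ larger than any prescribed absolute constant.

*Step 1: gates and switches.* A *gate* has a signal port $z$ and a control port $u$. Its output is

$$
g(z,u)=\frac1{\sqrt2}\Big[\sigma\Big(\frac{z+u}{\sqrt2}\Big)+\sigma\Big(\frac{z-u}{\sqrt2}\Big)\Big].
$$

It consists of two neurons placed between an orthogonal map and a contraction, so using gates does not increase any weight norm. The function $g$ is odd in $z$, and

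$$
|g(z,u)|\le|z|,\qquad|g(z,u)-\sigma'(u/\sqrt2)\,z|\le z^2/2.\tag{12}
$$

Call a gate *idle* if $u=0$ and *active* if $u=u_0$. An idle gate has slope $1$ at $z=0$. An active gate has slope $1/2$ for tanh and $-1$ for sine.

A *switch* has $q$ layers. For sine it is one gate. For tanh it is the system of Lemma 6.1, with one identity neuron and one gate per layer. By making all its gates idle or all active, we can place its linearised gain in either $[\mu,1]$ or $[-1,-\mu]$.

*Step 2: the signal path.* Fix signs $\theta\in\{\pm1\}^{\mathcal W}$. Layer $0$ has one identity neuron for each $w\in\mathcal W$. That neuron receives $\theta_w$ times its own input coordinate.

There follow $k$ stages of $q$ layers each. Stage $j$ takes coordinates indexed by words of length $k-j+1$ and returns coordinates indexed by words of length $k-j$. For each shorter word, it:

1. applies an orthogonal Hadamard matrix to the $\nu$ coordinates that extend the word;
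2. sends each result through its own switch;
3. adds the results with weights $\nu^{-1/2}$.

All these fixed linear maps are contractions. Merge consecutive ones, use the last as the readout $c$, and multiply each connection between successive layers by $\tau$.

A signal entering at $w$ reaches each stage on one coordinate. The Hadamard matrix spreads it into entries proportional to $\pm\nu^{-1/2}$. Set those $\nu$ switches so that all the signs become positive, and leave all other gates idle. The linearised gain from neuron $w$ of layer $0$ to the output is then at least $\tau^{kq}\mu^k$. At most $\nu$ gates per layer are active.

*Step 3: the controls.* Put $P=\lfloor T\rfloor$. Give each gate a line of $P$ identity neurons, each with its own input coordinate:

$$
z_i(t+1)=\tau z_{i-1}(t)+\beta x_i(t),\qquad z_0=0,\qquad u(t)=\tau z_P(t).
$$

To activate the gate at time $t_0$, set $x_i(t_0-P-1+i)=\eta$ for $1\le i\le P$, where

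$$
\eta=\frac{u_0}{\beta\sum_{j=1}^P\tau^j}\le\frac{20}{\beta P}.
$$

The inequality uses $\tau^P\ge1/4$. At any time at most $\nu P$ control coordinates are nonzero. Their total squared norm is at most $400\nu/(\beta^2P)\le1/2$.

The connections form a direct sum of maps of norm at most $\tau$. The input matrix has orthogonal columns of norm at most $\beta$. So the resulting network $h_\theta$ obeys the norm bounds.

*Step 4: test sequences.* Put $a=\mu^k/T\le1/2$ and $L=P+kq+2$. Define an input sequence $x^w$ on times $0,\dots,L-1$ as follows. It puts $a$ in signal coordinate $w$ at time $P$, and it activates the required gates of layer $l$ at time $P+l$. It does not depend on $\theta$, and $\|x^w(t)\|\le1$.

The output is zero except at time $L-1$, and the network is at rest again at time $L$. By oddness, the final output is $\theta_wa_w$, where $a_w$ does not depend on $\theta$.

The signal entering layer $l$ has norm at most $a\tau^l$. By (12), the total linearisation error at the output is at most

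$$
\sum_{l=1}^{kq}\tau^{kq-l}\,\frac{(a\tau^l)^2}{2}\le\frac{a^2T\tau^{kq}}2.
$$

Therefore

$$
a_w\ge a_*:=\tfrac12\,a\,\tau^{kq}\mu^k.\tag{13}
$$

Put $\alpha=e^{-2L/T}/(2L)$. Using $\tau\ge e^{-2/T}$ and $L\le T(2+60k/R)\le2Te^{30k/R}$, we obtain

$$
\frac{\alpha a_*}4\ge\frac{e^{-272k/R}}{2000\,T^2}\ge\frac{\sqrt\varepsilon}{2000\,T^2}\ge\varepsilon.\tag{14}
$$

*Step 5: proof of (a).* Let the $e(t)$ be i.i.d., blank with probability $1-\alpha$ and otherwise uniform on $\mathcal W$. Call $t$ a *trigger* if $e(t)$ is not blank and the preceding $L-1$ values are blank. At a trigger with value $w$, play $x^w$. At all other times use input zero. These sequences do not overlap. Let $y$ be the steady-state output of $h_\theta$. Then $|y|\le a\le1$ and $\inf_{\mathcal H}\mathcal L=0$.

The data are functions of the last $2L$ noise values. For $M<2L$, the approximation $F_M=0$ has expected error at most $2L\alpha=e^{-2L/T}$. Thus Assumption 4.1 holds with $T_g=T$. Each time is a trigger with probability $\alpha(1-\alpha)^{L-1}\ge\alpha/2$.

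Draw $\theta$ uniformly. Given the training noise, the sample depends on at most $N$ of its coordinates. Since $N\le\varepsilon^{-p/K}\le\nu^k/2$, at least half the signs remain independent and uniform. The test inputs carry no information about them.

For an unseen word $w$ and any prediction $z$, we have $\mathbb E|\theta_wa_w-z|\ge a_*$. At every test time $t\ge L$, the expected loss is therefore at least $\alpha a_*/4\ge\varepsilon$, by (14). Clipping predictions to $[-1,1]$ can only reduce their loss, so we may assume that the losses are bounded. The reverse Fatou lemma gives $\mathbb E\mathcal L(\hat h)\ge\varepsilon$ on average over $\theta$, and hence for some $\theta$.

*Step 6: proof of (b).* Choose $h\in\mathcal H$ within $\varepsilon$ of some $h_\theta$. Let $h'\in\mathcal H_{\rm all}$ be within $\varepsilon$ of $h$, with $n'$ neurons and input matrix $B'$.

Negate the signal entry of $x^w$. The final output of $h_\theta$ changes by at least $2a_*$. By (14), that of $h'$ changes by at least $2a_*-4\varepsilon\ge a_*$. By (4), it changes by at most $2a\tau^{kq}\|B'\mathbf e_w\|$. Hence $\|B'\mathbf e_w\|\ge\mu^k/4$ for every $w$, and

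$$
n'\beta^2\ge\|B'\|_F^2\ge(\nu\mu^2)^k/16\ge\nu^{k/3}/16.
$$

The last step uses $\nu\ge4$ and $\mu^2\ge0.41$. Thus $n'\ge\nu^{k/3-9}>\varepsilon^{-p/K}$. ∎

**Proof of Theorem 5.4.** Take $M$ from (9). Let $\mathcal F$ be the ball of radius $\Lambda_0=\varepsilon^{-Q}$ in the kernel space of Lemma A.6. Every $h\in\mathcal H_{\tanh}$ is uniformly within $2\varepsilon$ of a member of $\mathcal F$. By (10), one kernel evaluation takes $O(Mm)$ operations.

Projected online gradient descent on a ball of radius $\Lambda_0$, with subgradients of norm at most $\sqrt3$, has regret at most $K\Lambda_0\sqrt N$ (Zinkevich 2003). Its iterates lie in the span of the observed features, so it runs in polynomial time. This gives (b), with $3\varepsilon$ in place of $\varepsilon$, once $N\ge K\Lambda_0^2/\varepsilon^2$.

For (a), apply the same method to the convex function $\hat{\mathcal L}_N$ for $K\Lambda_0^2/\varepsilon^2$ iterations, and average the iterates. This minimises $\hat{\mathcal L}_N$ over $\mathcal F$ to within $\varepsilon$. On $k$ windows, $\mathcal F$ has Rademacher average at most $\Lambda_0\sqrt{3/k}$, by Cauchy–Schwarz. Lemma A.5 therefore applies with $\Lambda=\max(3\Lambda_0,M)$. The excess generalisation loss is at most $13\varepsilon$.

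Rescaling $\varepsilon$ and enlarging the constant in $Q$ completes both parts. ∎

**Proof of Corollary 5.1.** For the upper bound, put $\tau=1-1/D$ and $s_l=\tau^{l-1}h_l$. Regard all layers as one recurrent state. Its recurrent matrix has the blocks $\tau W_l$, $l\ge2$, directly below the diagonal, and its input matrix has the single block $\beta W_1$. Layer $l$ has activation $\tau^{l-1}\tanh(v/\tau^{l-1})$.

Since $\tau^{D-1}\ge1/e$, this network, with $y_*=0$, belongs to $\mathcal H_{\rm mon}$ for $T=D$ and $\kappa=3$. Input $x/\beta$ followed by zeros produces output $\tau^{D-1}f(x)$ at time $D$.

If $k$ points are shattered with margin $\varepsilon$, we obtain $2^k$ output vectors at mutual distance at least $2\varepsilon/e$. Lemma A.4 at scale $\varepsilon/3$ gives

$$
k\ln2\le(\beta D/\varepsilon)^{K\sqrt D\ln(\beta D)}\ln\big(2k(D+1)+1\big),
$$

which implies the stated bound.

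For the lower bound, use the tanh signal path from Step 2 of the proof of Theorem 5.3, without the factors $\tau$. Take

$$
\nu=2,\qquad q=30\lceil\sqrt D\rceil,\qquad k=\lfloor(D-1)/q\rfloor,\qquad\mu=1-\frac1{2\sqrt D},\qquad a=\frac{\mu^k}{D}.
$$

Then $\mu^k\ge59/60$. Put all controls in the initial input and carry them to their gates through identity neurons. Fill any remaining layers with identity neurons. All weight matrices are contractions.

At most $2D$ controls are nonzero, each of size $u_0<1.25$. So the input, including the signal, has norm at most $2\sqrt D$. By (12), the output for word $w$ has sign $\theta_w$ and size at least

$$
a\mu^k-\frac{Da^2}2=\frac{\mu^{2k}}{2D}>\frac1{3D}.
$$

The replication in Lemma A.3, applied layer by layer, removes the identity neurons with arbitrarily small error. Thus $2^k\ge\exp(\sqrt D/K)$ points are shattered. ∎
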